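\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Exact laws of large numbers for coherent risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Pn}{\widehat P_n}
\newcommand{\qn}{\widehat q_n}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

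\begin{document}
\begin{abstract}
The risk of the empirical law need not converge almost surely to a finite
population risk, even for an order-continuous coherent risk measure on a
reflexive space. We determine exactly when it does, for every law-invariant
coherent risk measure and every integrable loss. For independent data, a
single catastrophic scenario decides: one series identifies the almost-sure
upper limit and characterises the strong law, and the decay of its terms
characterises the weak law. If a unit loss of probability $t$ has risk of
order $t^{1/p}$, the strong law holds at a loss of finite risk precisely when
its positive part has a finite $p$th moment. For stationary ergodic data we
prove the converse of the known consistency theorems: continuity in a suitable
Orlicz-type topology is necessary, and without it no estimator of any kind is
consistent. For independent data, in contrast, every coherent risk has
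coherent estimators that are strongly consistent at all integrable laws.
\end{abstract}
\maketitle

\section{Introduction}

A law-invariant risk measure $\rho$ is usually estimated by applying it to the
empirical law $\Pn=n^{-1}\sum_{i\le n}\delta_{X_i}$ of the observed losses.
If $\rho$ is coherent \cite{ADEH}, this plug-in rule is a coherent risk
estimator in the sense of Aichele, Cialenco, Jelito and Pitera \cite{ACJP}.
Kania \cite{Kania} has shown that plug-in rules are the only law-invariant
coherent estimators unaffected by replication of the scenarios. He also
characterises their uniform consistency on a bounded interval through the risk
of a Bernoulli loss. His statistical results assume bounded losses.

For unbounded losses the first question is whether $\rho(\Pn)$ converges to
$\rho(P)$ at all. Sufficient conditions are given by Wozabal and Wozabal
\cite{WW}, by Shapiro \cite{Shapiro} on $L^p$, by Kr\"atschmer, Schied and
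Z\"ahle \cite{KSZ2014} on Orlicz hearts, by Delbaen \cite{Delbaen} through
Orlicz-space methods, and by Gao and Xanthos \cite{GX} for order-continuous
functionals on Orlicz spaces. We give conditions that are both necessary and
sufficient. They concern an individual pair $(\rho,P)$, and no ambient space is
prescribed. The answers for independent and for ergodic data turn out to be
different.

Positive values denote \emph{losses}, so our $\rho(X)$ is the $\rho(-X)$ of
\cite{Kania}. Every risk measure is law invariant and convex, and is extended
canonically from $L^\infty$ to $L^1$, with $+\infty$ allowed; see
Section~\ref{sec:prelim}. Throughout, $X$ is an integrable loss with law $P$,
and
\[
 S(x)=\Pbb(X>x),\qquad q(t)=\inf\{x:S(x)\le t\},\qquad
 \bar q(t)=\ES_t(P)=\frac1t\int_0^tq(u)\,du .
\]
If $\rho(P)=\infty$, then $\rho(\Pn)\to\infty$ by lower semicontinuity, so
finite risk is the case of interest.

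Replace the worst fraction $t\in(0,1]$ of outcomes by one loss of size $x$.
The stressed loss, and the largest stress that capital $r>\rho(P)$ can absorb,
are
\begin{equation}\label{eq:threshold}
 q_{t,x}=x\ind_{(0,t)}+q\ind_{[t,1)},\qquad
 b_r(t)=\sup\{x\in\R:\rho(q_{t,x})\le r\}.
\end{equation}
With the convention $\inf\varnothing=\infty$, put
\begin{equation}\label{eq:Lambda}
 \Lambda(P)=\inf\Bigl\{r>\rho(P):\
       \sum_{n=1}^\infty\Pbb\bigl(X>b_r(1/n)\bigr)<\infty\Bigr\}.
\end{equation}

\begin{maintheorem}\label{thm:iid}
Let $\rho$ be coherent, let $\rho(P)<\infty$, and let $X_1,X_2,\ldots$ be
independent with law $P$. Then, almost surely,
\begin{equation}\label{eq:limits}
 \liminf_{n\to\infty}\rho(\Pn)=\rho(P),\qquad
 \limsup_{n\to\infty}\rho(\Pn)=\Lambda(P).
\end{equation}
In particular, $\rho(\Pn)\to\rho(P)$ almost surely if and only if
\begin{equation}\label{eq:strong}
 \sum_{n=1}^\infty\Pbb\bigl(X>b_r(1/n)\bigr)<\infty
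 \qquad\text{for every }r>\rho(P).
\end{equation}
Convergence holds in probability if and only if
\begin{equation}\label{eq:weak}
 n\,\Pbb\bigl(X>b_r(1/n)\bigr)\longrightarrow0
 \qquad\text{for every }r>\rho(P).
\end{equation}
If $\rho$ is only convex and $X$ is any integrable loss, the second identity
in \eqref{eq:limits} holds for the law of $\lambda X$ for every $\lambda>0$,
with at most one exception.
\end{maintheorem}

For the mean, $b_r(1/n)=\bar q(1/n)+n(r-\E X)$, and \eqref{eq:strong} and
\eqref{eq:weak} reduce to the right-tail conditions of Kolmogorov and Feller.
For a spectral risk, $\rho(\Pn)$ is an $L$-statistic. Its strong law is
classical \cite{vanZwet,Aaronson}, and necessary conditions for laws of large
numbers for $L$-statistics are studied by Mason \cite{Mason} and Norvai\v sa
\cite{Norvaisa}. A general coherent estimate is a supremum of $L$-statistics,
and can respond to arbitrary patterns among the largest observations.
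Theorem~\ref{thm:iid} says that only one pattern has to be tested. A cluster
of $k$ unusually large losses is dominated by $k$ copies of the maximum, and
these act like one catastrophe among $n/k$ scenarios. This use of replication
was suggested by \cite{Kania}. We combine it with linear bounds for uniform
order statistics, a technique going back to \cite{Daniels,ShorackWellner}.

In many cases the thresholds can be eliminated. Following \cite{Kania}, call
$c(t)=\rho(\ind_{(0,t)})$ the \emph{Bernoulli profile} of $\rho$, and set
\[
 L=\inf\Bigl\{\ell>0:\
       \sum_{n=1}^\infty\Pbb\bigl(X>\ell/c(1/n)\bigr)<\infty\Bigr\}.
\]

\begin{maintheorem}\label{thm:profile}
Let the observations be independent with law $P$. In \textup{(1)} and
\textup{(2)}, let $\rho$ be coherent with $\rho(P)<\infty$.
\begin{enumerate}
\item If $c(0+)=0$, which is automatic when $X$ is unbounded above, then
\[
 \E X+L\le\Lambda(P)\le\rho(P)+L .
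\]
\item Suppose that $\liminf_{t\downarrow0}c(Kt)/c(t)>1$ for some integer $K$.
If $\sum_n\Pbb(X>1/c(1/n))$ converges, then $\rho(\Pn)\to\rho(P)$ almost
surely. If it diverges, then $\limsup_n\rho(\Pn)=\infty$ almost surely. When
$c(t)\asymp t^{1/p}$, it converges exactly when $\E(X^+)^p<\infty$.
\item Let $X$ be unbounded above. The plug-in estimator of \emph{every}
coherent risk is strongly consistent at $P$ if and only if
\begin{equation}\label{eq:universal}
 \sum_{n=1}^\infty\Pbb\bigl(X>(1+\varepsilon)\ES_{1/n}(P)\bigr)<\infty
 \qquad\text{for every }\varepsilon>0 .
\end{equation}
\end{enumerate}
\end{maintheorem}

Series such as \eqref{eq:universal} also govern the almost-sure stability of
sample maxima \cite{ResnickTomkins}. Normal, exponential and lognormal laws
satisfy \eqref{eq:universal}, and Pareto laws do not. Part~(2) yields a finite,
norm-continuous and order-continuous coherent risk on a reflexive Lorentz
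space whose plug-in estimates are almost surely unbounded at some law in that
space (Section~\ref{subsec:lorentz}). Hence \cite[Theorem~2.6]{KSZ2014} and
\cite[Theorem~2.2]{GX} do not extend to general rearrangement-invariant spaces.

Those two theorems allow stationary ergodic data. To describe that case
exactly, say that $\rho$ is \emph{Orlicz continuous at $P$} if there is a convex
non-decreasing $\psi:\R\to[0,\infty]$ with $\int\psi\,dP<\infty$ such that, for
integrable laws $Q_k$,
\begin{equation}\label{eq:orlicz}
 W_1(Q_k,P)\to0,\quad\int\psi\,dQ_k\to\int\psi\,dP
 \qquad\Longrightarrow\qquad\rho(Q_k)\to\rho(P).
\end{equation}
For finite $\psi$, this is continuity at $P$ in the weighted weak topology of
\cite{KSZ2014,KSZ2017} with weight $1+|x|+\psi(x)$. A \emph{causal Bernoulli
shift} is a process $X_i=\Psi(\xi_i,\xi_{i-1},\ldots)$, where $\Psi$ is
measurable and $(\xi_i)_{i\in\Z}$ are independent and identically distributed.
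Such a process is stationary and ergodic. A \emph{tail class} is a set of
integrable laws which contains, with each of its members, every law agreeing
with that member outside a bounded interval. The laws of finite risk form a
tail class, as do the laws of the elements of any rearrangement-invariant space.

\begin{maintheorem}\label{thm:ergodic}
Let $\rho$ be a convex risk measure. For each integrable law $P$, the following
are equivalent:
\begin{enumerate}
\item $\rho$ is Orlicz continuous at $P$;
\item $\rho(\Pn)\to\rho(P)$ almost surely for every stationary ergodic process
with marginal law $P$;
\item $\rho(\Pn)\to\rho(P)$ in probability for every causal Bernoulli shift
with marginal law $P$.
\end{enumerate}
If these conditions fail at one member of a tail class $\mathcal T$, then no
sequence of estimators, randomised or not, converges in probability to the
marginal risk for every causal Bernoulli shift with marginal law in
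$\mathcal T$.
\end{maintheorem}

The implication (1)$\Rightarrow$(2) is the argument of \cite{KSZ2014,GX}. The
converse and the impossibility statement are, to our knowledge, new. The
converse of Hampel's theorem in \cite{KSZ2014} derives continuity in a given
topology under a robustness assumption. Here consistency alone is assumed, and
the weight $\psi$ has to be constructed. Section~\ref{subsec:separation}
exhibits a pair that satisfies \eqref{eq:strong} but is not Orlicz continuous.
Thus Theorem~\ref{thm:iid} cannot be obtained by the continuity method.

For independent data, failure of the plug-in rule can always be repaired. We
use the tail floor of \cite[Section~7]{Kania},
\[
 \rho^\varepsilon(P)=\rho\bigl(q_{\varepsilon,\bar q(\varepsilon)}\bigr),
 \qquad0<\varepsilon\le1,
\]
which averages the worst fraction $\varepsilon$ of outcomes before applying
$\rho$. It is shown there that $\rho^\varepsilon$ is coherent when $\rho$ is,
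and that all vanishing floors are strongly consistent at bounded laws.

\begin{maintheorem}\label{thm:floor}
Let $\rho$ be coherent and put $a(t)=c(t)/t$. There are deterministic
$\varepsilon_n\in(0,1]$ with
\begin{equation}\label{eq:schedule}
 \varepsilon_n\to0,\qquad a(\varepsilon_n)^2=O\bigl(a(n^{-1/4})\bigr).
\end{equation}
For every such sequence, and for independent observations from any integrable
law $P$, the coherent estimators $\rho^{\varepsilon_n}(\Pn)$ converge almost
surely to $\rho(P)$.
\end{maintheorem}

Some restriction on the floors is needed, since a floor below $1/n$ leaves the
plug-in estimate unchanged. We do not claim that \eqref{eq:schedule} is the
weakest one.

Section~\ref{sec:prelim} collects the conventions and two elementary lemmas.
Theorems~\ref{thm:iid}--\ref{thm:floor} are proved in
Sections~\ref{sec:iid}--\ref{sec:floor}, in that order.
Section~\ref{sec:examples} contains the two examples announced above.

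\section{Preliminaries}\label{sec:prelim}

\subsection{Risk measures on integrable losses}

We work on $(0,1)$ with Lebesgue measure. A \emph{convex risk measure} is a
law-invariant, non-decreasing, convex map $\rho:L^\infty\to\R$ with $\rho(0)=0$
and $\rho(Y+m)=\rho(Y)+m$ for constants $m$. It is \emph{coherent} if it is also
positively homogeneous. We write $q_Y$ or $q_Q$ for the non-increasing
right-continuous quantile function of a loss $Y$ or a law $Q$, and identify a
law with this function. Thus $W_1(Q,P)=\|q_Q-q\|_1$, and
\begin{equation}\label{eq:galois}
 q(u)>x\quad\Longleftrightarrow\quad u<S(x).
\end{equation}

By \cite{JST,FS}, $\rho$ has a unique law-invariant, convex, lower
semicontinuous extension from $L^1$ to $(-\infty,\infty]$. It has the form
\begin{equation}\label{eq:dual}
 \rho(Y)=\sup_{\phi\in\Phi}\Bigl\{\int_0^1q_Y\phi\,du-\beta(\phi)\Bigr\},
\end{equation}
where $\Phi$ is a set of bounded non-increasing probability densities on
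$(0,1)$ and $\beta\ge0$. In the coherent case $\beta=0$. The extension is
monotone and cash additive, and is sublinear in the coherent case.

Write $Q\preceq Q'$ if $\int_0^tq_Q\le\int_0^tq_{Q'}$ for all $t\in(0,1]$. This
is the increasing convex order. It is equivalent to $h_Q\le h_{Q'}$, where
\[
 h_Q(z)=\int(x-z)^+\,Q(dx);
\]
see \cite[Section~4.A]{SS}. Each $\phi$ in \eqref{eq:dual} is a mixture of the
densities $t^{-1}\ind_{(0,t)}$, so
\begin{equation}\label{eq:icx}
 Q\preceq Q'\quad\Longrightarrow\quad\rho(Q)\le\rho(Q').
\end{equation}
In particular, conditional expectation does not increase risk, and
$\rho(Y)\ge\E Y$.

Let $\qn$ be the quantile function of $\Pn$. For a stationary ergodic process
with marginal law $P$, Birkhoff's theorem gives weak convergence of $\Pn$ and
convergence of its first absolute moment. Hence, almost surely,
\begin{equation}\label{eq:lsc}
 \|\qn-q\|_1\to0,\qquad\liminf_{n\to\infty}\rho(\Pn)\ge\rho(P).
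\end{equation}

\subsection{Thresholds and dilations}

\begin{lemma}\label{lem:threshold}
Let $\rho(P)<r<\infty$. The function $b_r$ is finite and non-increasing on
$(0,1]$, and $b_r\ge\bar q$. Moreover, $\rho(q_{t,x})\le r$ if and only if
$x\le b_r(t)$.
\end{lemma}

\begin{proof}
The loss $q_{t,\bar q(t)}$ is a conditional expectation of $q$, so its risk is
at most $\rho(P)$. The function $x\mapsto\rho(q_{t,x})$ is non-decreasing and
$1$-Lipschitz. It tends to infinity with $x$, since it dominates the mean. This
proves everything except monotonicity of $b_r$. Let $t<s$ and $x=b_r(s)$. If
$x<q(t)$, then $x<\bar q(t)\le b_r(t)$. Otherwise $q_{t,x}\le q_{s,x}$, and
again $x\le b_r(t)$.
\end{proof}

For $\theta>1$ and a non-increasing integrable function $f$ on $(0,1)$, put
\[
 D_\theta f(u)=f(u/\theta),\qquad
 \delta_\theta(f)=\theta\int_{1/\theta}^1f^-(u)\,du .
\]
We abbreviate $\delta_\theta(q)$ to $\delta_\theta$. It tends to zero as
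$\theta\downarrow1$.

\begin{lemma}\label{lem:dilation}
One has $f\le D_\theta f\preceq\theta f+\delta_\theta(f)$.
\end{lemma}

\begin{proof}
The first inequality is clear. Since $f^-$ is non-decreasing,
\[
 \int_0^tD_\theta f=\theta\int_0^tf-\theta t\int_{1/\theta}^1f(tv)\,dv
 \le\theta\int_0^tf+\theta t\int_{1/\theta}^1f^-(v)\,dv .\qedhere
\]
\end{proof}

\section{Independent observations}\label{sec:iid}

We realise the sample as $X_i=q(U_i)$, with $U_i$ independent and uniform on
$(0,1)$. If $U_{1:n}\le\cdots\le U_{n:n}$ are the order statistics, then
$\qn=q(U_{k:n})$ on $[(k-1)/n,k/n)$. Fix $\theta>1$.

\subsection{Clusters of large observations}

The first lemma charges a cluster of size $k$ to a single large observation at
sample size $n/k$.

\begin{lemma}\label{lem:cluster}
Let $p:(0,1]\to[0,1]$ be non-decreasing, and let $E_n$ be the event that
\[
 U_{k:n}<\frac{k}{\theta n}\quad\text{and}\quad U_{1:n}<p(k/n)
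 \qquad\text{for some }k\in\{1,\ldots,n\}.
\]
If $\sum_np(1/n)<\infty$, then almost surely only finitely many $E_n$ occur. If
$np(1/n)\to0$, then $\Pbb(E_n)\to0$.
\end{lemma}

\begin{proof}
Set $p(t)=p(1)$ for $t>1$. Put $\omega=\sqrt\theta$ and
$\gamma=\log\omega-1+1/\omega>0$. A binomial variable $B$ with mean at most
$k/\omega$ satisfies
\begin{equation}\label{eq:chernoff}
 \Pbb(B\ge k-1)\le\omega^{1-k}\,\E\omega^B
 \le\omega^{1-k}e^{(\omega-1)k/\omega}=\omega e^{-\gamma k}.
\end{equation}
Let $j\ge0$ and $N=\lfloor\omega^{j+1}\rfloor$. Suppose that $E_n$ occurs, with
index $k$, for some $n\in[\omega^j,\omega^{j+1})$. Then one of $U_1,\ldots,U_N$
is below $p(k\omega^{-j})$, and at least $k-1$ of the other $N-1$ variables are
below $k/(\theta\omega^j)$. For a fixed choice of the first variable, the
latter count is independent of it and is binomial with mean at most $k/\omega$.
A union bound gives
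\[
 \Pbb\Bigl(\bigcup_{\omega^j\le n<\omega^{j+1}}E_n\Bigr)
 \le\omega^2\sum_{k\ge1}e^{-\gamma k}\,\omega^jp(k\omega^{-j}).
\]
As $v\mapsto p(k/v)$ is non-increasing,
\[
 (1-\omega^{-1})\sum_{j\ge0}\omega^jp(k\omega^{-j})
 \le\int_0^\infty p(k/v)\,dv
 =k\int_0^\infty p(1/v)\,dv
 \le k\Bigl(1+\sum_{n\ge1}p(1/n)\Bigr).
\]
Since $\sum_kke^{-\gamma k}<\infty$, the Borel--Cantelli lemma proves the first
assertion.

At a single $n$, the same union bound gives
\[
 \Pbb(E_n)\le\omega\sum_{k=1}^nke^{-\gamma k}\,\frac{p(k/n)}{k/n}.
\]
If $np(1/n)\to0$, monotonicity shows that $p(t)/t$ is bounded and tends to zero
with $t$. Dominated convergence proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $\rho$ be convex, let $\rho(P)<r<\infty$, and define $E_n$ using
$p(t)=S(b_r(t))$. Outside $E_n$,
\begin{equation}\label{eq:upper}
 \rho(\qn/\theta)\le r+\delta_\theta/\theta .
\end{equation}
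\end{lemma}

\begin{proof}
Let $\kappa_n$ be the largest $k\le n$ with $U_{k:n}<k/(\theta n)$, and let
$\kappa_n=0$ if there is none. If $k>\kappa_n$ and $u<k/n$, then
$U_{k:n}>u/\theta$. Therefore
\begin{equation}\label{eq:bulk}
 \qn(u)\le q(u/\theta)\qquad\text{for }u\ge\kappa_n/n .
\end{equation}
If $\kappa_n=0$, put $f=q$. Otherwise put $\tau=\kappa_n/(\theta n)$ and
$f=q_{\tau,b_r(\tau)}$. In the latter case $U_{1:n}\ge p(\kappa_n/n)$ outside
$E_n$, so \eqref{eq:galois} and Lemma~\ref{lem:threshold} give
\[
 \max_{i\le n}X_i\le b_r(\kappa_n/n)\le b_r(\tau).
\]
In both cases $f$ is non-increasing, $\rho(f)\le r$ and $\qn\le D_\theta f$.
Also $f=q$ on $(1/\theta,1)$, so $\delta_\theta(f)=\delta_\theta$.
Lemma~\ref{lem:dilation} gives $\qn/\theta\preceq f+\delta_\theta/\theta$, and
\eqref{eq:icx} completes the proof.
\end{proof}

\subsection{Realising the stress scenario}

For the reverse inequality, the rest of the sample must not offset a large
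observation. For $n\ge2$ and $i\le n$, let $V_1\le\cdots\le V_{n-1}$ be the
ordered values of $U_j$, $j\le n$, $j\ne i$. Define
\[
 G_{n,i}=\{V_k\le\theta k/n\text{ for all }1\le k\le n-1\}.
\]

\begin{lemma}\label{lem:lower}
One has $\Pbb(G_{n,i})\ge1-1/\theta$. If $\rho$ is convex and
$\rho(P)<r<\infty$, then on $G_{n,i}\cap\{X_i>b_r(1/n)\}$,
\begin{equation}\label{eq:lower}
 r<\rho(\theta\qn)+\delta_\theta(\qn).
\end{equation}
\end{lemma}

\begin{proof}
The $n$ spacings of $V_1,\ldots,V_{n-1}$ in $(0,1)$ are exchangeable. Their
running averages $V_k/k$ form a non-negative reverse martingale with mean
$1/n$. Doob's maximal inequality gives the probability bound.

On the stated event, $X_i\ge q(1/n)$ by Lemma~\ref{lem:threshold}. We claim that
$q_{1/n,X_i}\le D_\theta\qn$. Let $u\in(0,1)$ and choose $k$ with
$k/n\le u/\theta<(k+1)/n$. Then $D_\theta\qn(u)$ is the $(k+1)$st largest
observation. If $k=0$, it is at least $X_i$, which is the maximum of
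$q_{1/n,X_i}$. If $k\ge1$, then $u\ge\theta k/n\ge V_k$ and $u>1/n$. Thus $X_i$
and $k$ further observations are at least $q(u)=q_{1/n,X_i}(u)$, which proves
the claim. Since $\rho(q_{1/n,X_i})>r$, Lemma~\ref{lem:dilation} and
\eqref{eq:icx} give \eqref{eq:lower}.
\end{proof}

\subsection{The strong and weak laws}

\begin{proof}[Proof of Theorem~\ref{thm:iid}: the upper limit]
Let $\rho$ be convex. By the Hewitt--Savage law,
\[
 F(\lambda)=\limsup_{n\to\infty}\rho(\lambda\qn)
\]
is almost surely constant for each $\lambda\ge0$. The resulting function is
convex, $F(0)=0$, and $F(\lambda)\ge\rho(\lambda q)>-\infty$ by \eqref{eq:lsc}.
We prove that
\begin{equation}\label{eq:sandwich}
 F(1/\theta)-\delta_\theta/\theta\le\Lambda(P)\le F(\theta)+\delta_\theta
 \qquad(\theta>1).
\end{equation}

If the series in \eqref{eq:Lambda} converges at $r$, then
Lemmas~\ref{lem:cluster} and~\ref{lem:upper} show that, almost surely,
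\eqref{eq:upper} holds for all large $n$. This is the first inequality.

Lemma~\ref{lem:dilation} gives
$\rho(P)\le\rho(\theta q)+\delta_\theta\le F(\theta)+\delta_\theta$. This proves
the second inequality when $\Lambda(P)=\rho(P)$, including the case
$\rho(P)=\infty$. Otherwise take $\rho(P)<r<\Lambda(P)$. The events
$A_n=\{X_n>b_r(1/n)\}$ are independent and their probabilities have infinite
sum. We use the Feller--Chung decomposition by the last occurrence. For
$2\le m\le n\le m'$, let $A_n'=A_n\setminus\bigcup_{n<l\le m'}A_l$. These events
are disjoint, and $A_n'$ is independent of $G_{n,n}$, which depends only on
$U_1,\ldots,U_{n-1}$. Hence
\[
 \Pbb\Bigl(\bigcup_{n=m}^{m'}A_n\cap G_{n,n}\Bigr)
 \ge\sum_{n=m}^{m'}\Pbb(A_n')\Pbb(G_{n,n})
 \ge(1-1/\theta)\,\Pbb\Bigl(\bigcup_{n=m}^{m'}A_n\Bigr).
\]
Let $m'\to\infty$ and then $m\to\infty$. With probability at least
$1-1/\theta$, inequality \eqref{eq:lower} holds infinitely often. As
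$\delta_\theta(\qn)\to\delta_\theta$ and $F(\theta)$ is deterministic,
$r\le F(\theta)+\delta_\theta$. This proves \eqref{eq:sandwich}.

Apply \eqref{eq:sandwich} to the law $P_\lambda$ of $\lambda X$:
\[
 F(\lambda/\theta)-\lambda\delta_\theta/\theta\le\Lambda(P_\lambda)
 \le F(\lambda\theta)+\lambda\delta_\theta .
\]
Put $\lambda_*=\sup\{\lambda\ge0:F(\lambda)<\infty\}$. By convexity, $F$ is
finite and continuous on $(0,\lambda_*)$, and it is infinite on
$(\lambda_*,\infty)$. Letting $\theta\downarrow1$ gives
$F(\lambda)=\Lambda(P_\lambda)$ for every positive $\lambda\ne\lambda_*$. If
$\rho$ is coherent, then $F(\lambda)=\lambda F(1)$ for $\lambda>0$. Thus
$\lambda_*\in\{0,\infty\}$ and there is no exception.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}: the remaining assertions]
Let $\rho$ be coherent. Daniels' identity \cite{Daniels} states that
$U_{k:n}\ge k/(\theta n)$ for all $k\le n$ with probability $1-1/\theta$. Thus,
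with positive probability, $\kappa_n=0$ infinitely often. At those times
\eqref{eq:bulk} and Lemma~\ref{lem:dilation} give
$\rho(\Pn)\le\theta\rho(P)+\delta_\theta$. The lower limit is almost surely
constant, so letting $\theta\downarrow1$ and using \eqref{eq:lsc} identifies it
as $\rho(P)$. The series in \eqref{eq:Lambda} decreases with $r$, so
\eqref{eq:strong} is equivalent to $\Lambda(P)=\rho(P)$.

Under \eqref{eq:weak}, Lemmas~\ref{lem:cluster} and~\ref{lem:upper} give
$\Pbb(\rho(\Pn)>\theta r+\delta_\theta)\to0$ for all $r>\rho(P)$ and
$\theta>1$. Together with \eqref{eq:lsc}, this is convergence in probability.

Suppose that \eqref{eq:weak} fails at $r$. Choose $\theta>1$ with
$\theta\rho(P)+\delta_\theta<r$, and put $g=1-1/\theta$. There is
$\eta\in(0,g]$ such that $S(b_r(1/n))\ge\eta/n$ for infinitely many $n$. For
these $n$, the inequality $U_i<\eta/n$ implies $X_i>b_r(1/n)$. Since $G_{n,i}$
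is independent of $U_i$, Bonferroni's inequality gives
\[
 \Pbb\Bigl(\bigcup_{i\le n}\{U_i<\eta/n\}\cap G_{n,i}\Bigr)
 \ge\eta g-\eta^2/2\ge\eta g/2 .
\]
Hence \eqref{eq:lower} has probability at least $\eta g/2$ along a subsequence.
If $\rho(\Pn)\to\rho(P)$ in probability, its right side would converge in
probability to $\theta\rho(P)+\delta_\theta<r$, a contradiction.
\end{proof}

\section{Tests using the Bernoulli profile}\label{sec:profile}

Let $\rho$ be coherent and $\rho(P)<r<\infty$. For $0<t<1$, let $m_t$ be the
average of $q$ over $(t,1)$. Then $m_t\le\E X\le\bar q(t)$, and $m_t\to\E X$ as
$t\downarrow0$. We have
\begin{equation}\label{eq:b-bounds}
 \bar q(t)+\frac{r-\rho(P)}{c(t)}\le b_r(t)\le m_t+\frac{r-m_t}{c(t)} .
\end{equation}
Indeed, subadditivity gives $\rho(q_{t,\bar q(t)+y})\le\rho(P)+yc(t)$ for
$y\ge0$, which is the first bound. Averaging over $(t,1)$ gives
$\rho(q_{t,x})\ge m_t+(x-m_t)c(t)$ for $x\ge m_t$, which is the second.

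\begin{proof}[Proof of Theorem~\ref{thm:profile}]
By \eqref{eq:b-bounds}, $c(t)\bar q(t)$ is bounded above near zero. If $X$ is
unbounded above, then $\bar q(t)\to\infty$, and so $c(0+)=0$. Whenever
$c(0+)=0$, \eqref{eq:b-bounds} gives
\begin{equation}\label{eq:cb}
 r-\rho(P)\le\liminf_{t\downarrow0}c(t)b_r(t)
 \le\limsup_{t\downarrow0}c(t)b_r(t)\le r-\E X .
\end{equation}
The series in \eqref{eq:Lambda} therefore converges when $r-\rho(P)>L$ and
diverges when $r-\E X<L$. This proves (1).

In (2), there is $\alpha>1$ with $c(Kt)\ge\alpha c(t)$ for small $t$. In
particular, $c(0+)=0$. For large $n$ and $Kn\le m<K(n+1)$,
\[
 S\Bigl(\frac{\ell/\alpha}{c(1/m)}\Bigr)\le S\Bigl(\frac{\ell}{c(1/n)}\Bigr).
\]
Convergence of the series defining $L$ at $\ell$ thus implies its convergence
at $\ell/\alpha$. Hence $L\in\{0,\infty\}$, and (1) and Theorem~\ref{thm:iid}
give the dichotomy. If $c(t)\asymp t^{1/p}$, the hypothesis holds for large $K$,
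and $\sum_nS(\ell n^{1/p})<\infty$ is equivalent to $\E(X^+)^p<\infty$ for each
$\ell>0$.

For (3), assume \eqref{eq:universal} and let $\rho$ be coherent. By
\eqref{eq:lsc} we may suppose that $\rho(P)<\infty$. Choose $C>0$ with
$c(t)\bar q(t)\le C$ near zero. The first bound in \eqref{eq:b-bounds} gives
\[
 b_r(t)\ge\Bigl(1+\frac{r-\rho(P)}C\Bigr)\bar q(t)
\]
for small $t$, so \eqref{eq:strong} holds.

Conversely, suppose that the series in \eqref{eq:universal} diverges at
$\varepsilon$. Put $w(t)=1/(\bar q(t)-\E X)$, and choose $t_0$ such that
$0<w\le1$ on $(0,t_0]$. The formula
\begin{equation}\label{eq:extremal}
 \rho(Y)=\sup_{0<t\le t_0}\bigl\{w(t)\ES_t(Y)+(1-w(t))\E Y\bigr\}
\end{equation}
defines a coherent risk, lower semicontinuous on $L^1$, with
$\rho(P)=\E X+1$. If $\bar X_n$ denotes the sample mean, then
$\rho(\Pn)\ge\bar X_n+w(1/n)(X_n-\bar X_n)$ for large $n$. Almost surely
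$X_n>(1+\varepsilon)\bar q(1/n)$ infinitely often. Since $w(t)\to0$ and
$w(t)\bar q(t)\to1$, the upper limit is at least $\E X+1+\varepsilon$.
\end{proof}

\begin{remark}
Without the growth hypothesis in (2), the condition $L=0$ is not necessary. Let
$X$ be standard exponential and define $\rho$ by \eqref{eq:extremal}. Then
$c(t)\ge w(t)=1/\log(1/t)$ near zero, so $L\ge1$. Nevertheless
\eqref{eq:universal} holds, and the plug-in estimator is strongly consistent.
\end{remark}

\section{Stationary ergodic observations}\label{sec:ergodic}

Orlicz continuity is automatic in two cases. If $\rho(P)=\infty$, take $\psi=0$
and use lower semicontinuity. If $x_*=\operatorname{ess\,sup}X$ is finite, let
$\psi$ be zero on $(-\infty,x_*]$ and infinite elsewhere. For $Q_k$ as in
\eqref{eq:orlicz} and large $k$,
\[
 \ES_t(Q_k)\le\min\{x_*,\ \bar q(t)+W_1(Q_k,P)/t\}.
\]
Since $\bar q(0+)=x_*$, we get $\sup_t(\ES_t(Q_k)-\bar q(t))^+\to0$. Now
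\eqref{eq:icx}, cash additivity and lower semicontinuity give
$\rho(Q_k)\to\rho(P)$.

For the rest of this section, $\rho$ is convex, $\rho(P)<\infty$, and $X$ is
unbounded above.

\subsection{An alternative for tails}

For $M\in\R$, let $P^M$ be the law of $X$ given $X>M$. For an integrable law
$R$ on $[M,\infty)$, put
\[
 P[R]=P|_{(-\infty,M]}+S(M)R .
\]
Given $r>\rho(P)$, call $R$ \emph{excessive} if $\rho(P[R])>r$. Either a fixed
proportion of the true tail can be made up of excessive laws, or one convex
function of small integral detects all of them. The lemma is analogous to the
duality between moduli of families of measures and probabilities on such
families \cite{ADS}.

\begin{lemma}\label{lem:alternative}
For every $r>\rho(P)$, $M\in\R$ and $\eta\in(0,1)$, at least one of the
following holds.
\begin{enumerate}
\item[(a)] There are excessive laws $R_1,\ldots,R_m$ and weights $w_i>0$ with
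$\sum_iw_i=\eta$ such that $\sum_iw_ih_{R_i}\le h_{P^M}$ on $[M,\infty)$.
\item[(b)] There is a finite convex non-decreasing function $\psi$, vanishing
on $(-\infty,M]$, such that $\int\psi\,dP^M=\eta$ and $\int\psi\,dR\ge1$ for
every excessive $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h=h_{P^M}$ is continuous, positive and non-increasing. Let
$\mathcal C\subseteq C_0([M,\infty))$ be the convex hull of the functions
$h_R/h$, where $R$ is excessive and compactly supported. It is non-empty,
because a point mass sufficiently far to the right is excessive. If (a) fails,
$\mathcal C$ is disjoint from the open convex set
$\mathcal O=\{f\in C_0([M,\infty)):\sup f<1/\eta\}$.

The Hahn--Banach and Riesz theorems give a non-zero finite signed measure $\nu$
with $\int f\,d\nu\le\int g\,d\nu$ for all $f\in\mathcal O$ and
$g\in\mathcal C$. As $\mathcal O$ contains the cone of non-positive functions,
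$\nu$ is positive. Normalise it to a probability measure. Taking the supremum
over $\mathcal O$ gives $\int g\,d\nu\ge1/\eta$ on $\mathcal C$. Define
\[
 \psi(x)=\eta\int_{[M,\infty)}\frac{(x-z)^+}{h(z)}\,\nu(dz).
\]
This is finite, since $h(z)\ge h(x)>0$ for $z\le x$. By Tonelli's theorem,
$\int\psi\,dP^M=\eta$, and $\int\psi\,dR\ge1$ for every compactly supported
excessive $R$. For a general excessive $R$, its image under
$x\mapsto\min\{x,N\}$ is excessive for large $N$, by lower semicontinuity.
Monotonicity of $\psi$ then gives $\int\psi\,dR\ge1$.
\end{proof}

\begin{lemma}\label{lem:weight}
If $\rho$ is not Orlicz continuous at $P$, there are $r>\rho(P)$ and
$\eta\in(0,1)$ such that \textup{(a)} holds for all sufficiently large $M$.
\end{lemma}

\begin{proof}
Suppose that there are no such $r$ and $\eta$. We can then choose
$M_j\uparrow\infty$ and functions $\psi_j$ as in (b), for $r_j=\rho(P)+1/j$ and
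$\eta_j=2^{-j}$. The sum $\psi=\sum_j\psi_j$ is locally finite, convex and
non-decreasing, and $\int\psi\,dP\le1$. We verify \eqref{eq:orlicz}.

Let $Q_k$ satisfy its hypotheses, fix $j$, and put $s=S(M_j)$. Both $\psi_j$ and
$\psi-\psi_j$ are non-negative and continuous, so their integrals are lower
semicontinuous under weak convergence. The integrals of their sum converge.
Therefore $\int\psi_j\,dQ_k\to\int\psi_j\,dP=s2^{-j}$. Let $R_k$ be the law of
$\max\{q_{Q_k}(sU),M_j\}$, with $U$ uniform. For large $k$,
\[
 \int\psi_j\,dR_k\le\frac1s\int\psi_j\,dQ_k<1,
\]
and so $\rho(P[R_k])\le r_j$. The quantile function of $P[R_k]$ equals
$\max\{q_{Q_k},M_j\}$ on $(0,s)$ and $q$ on $[s,1)$. Hence
$\int_0^t(q_{Q_k}-q_{P[R_k]})$ is non-positive for $t\le s$, and is at most
$W_1(Q_k,P)\le tW_1(Q_k,P)/s$ for $t>s$. By \eqref{eq:icx},
\[
 \rho(Q_k)\le r_j+W_1(Q_k,P)/s .
\]
Let $k\to\infty$ and then $j\to\infty$. With lower semicontinuity, this gives
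$\rho(Q_k)\to\rho(P)$, contrary to the hypothesis.
\end{proof}

\subsection{Hidden regimes}

For a bounded interval $I$ and a law $H$ on $I$, write
$P_{I,H}=P|_{\R\setminus I}+P(I)H$.

\begin{lemma}\label{lem:split}
Suppose that \textup{(a)} holds. There are a bounded interval $I=(M,N]$ with
$P(I)>0$, laws $H_0,\ldots,H_m$ on $I$, and a probability vector
$(\pi_0,\ldots,\pi_m)$ such that
\[
 \sum_{l=0}^m\pi_lH_l=P(\,\cdot\mid I),\qquad
 \sum_{l=1}^m\pi_l\ge\frac\eta2,\qquad
 \rho(P_{I,H_l})>r\quad(1\le l\le m).
\]
\end{lemma}

\begin{proof}
Let $R_0$ be the point mass at $M$, and put $w_0=1-\eta$ and
$\mu=\sum_{l=0}^mw_lR_l$. Then $h_\mu\le h_{P^M}$ on $[M,\infty)$. Both laws
are carried by this half-line, so the inequality holds on $\R$ and
$\mu\preceq P^M$. By Strassen's theorem (\cite{Strassen};
\cite[Theorem~4.A.5]{SS}), there is a Markov kernel $\mathsf K$ with
$\mu\mathsf K=P^M$ and $\int y\,\mathsf K(x,dy)\ge x$ for $\mu$-almost every
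$x$. The laws $R_l'=R_l\mathsf K$ satisfy $\sum_lw_lR_l'=P^M$. In particular,
they are integrable and carried by $(M,\infty)$. Jensen's inequality gives
$h_{R_l}\le h_{R_l'}$, and hence $P[R_l]\preceq P[R_l']$. Thus $R_l'$ is
excessive for $l\ge1$.

For large $N$ and $I=(M,N]$, put
\[
 H_l=R_l'(\,\cdot\mid I),\qquad\pi_l=w_lR_l'(I)/P^M(I).
\]
The mixture identity holds by construction. As $N\to\infty$, we have
$\pi_l\to w_l$, and $P_{I,H_l}\to P[R_l']$ in total variation with weight
$1+|x|$, hence in $W_1$. By lower semicontinuity, every sufficiently large $N$
has the required properties.
\end{proof}

We attach one slowly changing regime to each of infinitely many such intervals.
The time scales are chosen successively against a given estimator. This is a
familiar device in impossibility proofs for ergodic processes; see, for
instance, \cite{OW,AdamsNobel}. Lemma~\ref{lem:split} allows it to be carried
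out while keeping the marginal law exactly $P$. An estimator $T_n$ is a
measurable function of the first $n$ observations and of an independent
auxiliary variable.

\begin{proposition}\label{prop:fool}
Suppose that $\rho$ is not Orlicz continuous at $P$, and take $r,\eta$ from
Lemma~\ref{lem:weight}. Let $(T_n)$ be estimators with the following property:
$\Pbb(T_n>r)\to1$ for every causal Bernoulli shift whose marginal law $Q$
agrees with $P$ outside a bounded interval and has $\rho(Q)>r$. Then there is
a causal Bernoulli shift with marginal law $P$ for which
\[
 \limsup_{n\to\infty}\Pbb(T_n>r)\ge\eta/16 .
\]
\end{proposition}

\begin{proof}
We first describe the process in terms of its parameters. These are intervals
$I_j=(M_j,N_j]$ with $N_j\le M_{j+1}$, laws $H_{j,l}$ and weights $\pi_{j,l}$
from Lemma~\ref{lem:split}, and rates $\sigma_j\in(0,1)$, for $j\ge1$.

Take mutually independent variables $Y_i$, $V_i$, $\xi_{j,i}$ and
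$\zeta_{j,i}$, where $i\in\Z$ and $j\ge1$. Here $Y_i$ has law $P$, the variables
$V_i$ and $\xi_{j,i}$ are uniform, and $\Pbb(\zeta_{j,i}=l)=\pi_{j,l}$. The
$j$th regime at time $i$ is $\Theta_j(i)=\zeta_{j,i'}$, where $i'$ is the
largest index $i'\le i$ with $\xi_{j,i'}\le\sigma_j$. It has law
$(\pi_{j,l})_l$, and
\begin{equation}\label{eq:stay}
 \Pbb\bigl(\Theta_j(1)=\cdots=\Theta_j(n)=l\bigr)\ge\pi_{j,l}(1-\sigma_j)^n .
\end{equation}
Define
\[
 X_i=\begin{cases}
 q_{H_{j,\Theta_j(i)}}(V_i),&Y_i\in I_j,\\
 Y_i,&Y_i\notin\bigcup_jI_j .
 \end{cases}
\]
This is a causal Bernoulli shift. By the mixture identity in
Lemma~\ref{lem:split}, its marginal law is $P$.

Let $X^{j,l}$ be defined by the same rule, using only $I_1,\ldots,I_j$ and
replacing $\Theta_j$ by the constant $l$. It is a causal Bernoulli shift with
marginal law $P_{I_j,H_{j,l}}$. It is independent of $\Theta_j$, and its
definition involves neither $\sigma_j$ nor any parameter of a later stage.

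Choose $M_1$ so large that (a) holds for every $M\ge M_1$. Given $M_j$ and the
earlier stages, obtain $I_j$, $H_{j,l}$ and $\pi_{j,l}$ from
Lemma~\ref{lem:split}. The hypothesis on $(T_n)$ applies to the finitely many
processes $X^{j,l}$ with $l\ge1$. Hence there is $n_j\ge j$ such that
\[
 \Pbb\bigl(T_{n_j}(X^{j,l})>r\bigr)\ge\tfrac12\qquad(l\ge1).
\]
Next choose $\sigma_j$ with $(1-\sigma_j)^{n_j}\ge1/2$, and then
$M_{j+1}\ge N_j$ with $n_jS(M_{j+1})\le\eta/16$. This completes the induction.

The processes $X$ and $X^{j,l}$ agree at times $1,\ldots,n_j$ if, at all those
times, $\Theta_j(i)=l$ and $Y_i\le M_{j+1}$. Use the same auxiliary variable
for all the processes. Independence and \eqref{eq:stay} give
\[
 \Pbb\bigl(T_{n_j}(X)>r\bigr)
 \ge\sum_{l\ge1}\frac{\pi_{j,l}}2\cdot\frac12-n_jS(M_{j+1})
 \ge\frac\eta8-\frac\eta{16}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
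Birkhoff's theorem applied to $\psi(X_i)$, together with \eqref{eq:lsc}, proves
(1)$\Rightarrow$(2). The implication (2)$\Rightarrow$(3) is immediate. If (1)
fails, then $\rho(P)<\infty$ and $X$ is unbounded above, as shown at the start
of the section. The plug-in estimators satisfy the hypothesis of
Proposition~\ref{prop:fool} by \eqref{eq:lsc}. Since $r>\rho(P)$, the process
it provides violates (3).

Finally, let $P\in\mathcal T$ fail (1). Estimators that are consistent for all
causal Bernoulli shifts with marginal law in $\mathcal T$ satisfy the
hypothesis of Proposition~\ref{prop:fool}, because $\mathcal T$ is a tail
class. Its conclusion contradicts their consistency at $P$.
\end{proof}

\section{Restoring consistency by a tail floor}\label{sec:floor}

Let $\rho$ be coherent. For $t<s$, the loss $(t/s)\ind_{(0,s)}$ is a
conditional expectation of $\ind_{(0,t)}$. Thus $a(t)=c(t)/t$ is
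non-increasing, and $1=a(1)\le a(t)\le1/t$. For a quantile function $f$, let
$f^\varepsilon$ be obtained by averaging $f$ over $(0,\varepsilon)$, so that
$\rho^\varepsilon(f)=\rho(f^\varepsilon)\le\rho(f)$. We need a one-sided form,
for integrable quantile functions $f$ and $g$, of the Lipschitz bound in
\cite[Section~7]{Kania}:
\begin{equation}\label{eq:floor-lip}
 \rho^\varepsilon(f)\le\rho(g)+a(\varepsilon)\|(f-g)^+\|_1 .
\end{equation}
To prove it, put $w=\|(f-g)^+\|_1$. Then
$f^\varepsilon\preceq g^\varepsilon+(w/\varepsilon)\ind_{(0,\varepsilon)}$.
Indeed, for $t\ge\varepsilon$ the required inequality is
$\int_0^tf\le\int_0^tg+w$, and for $t\le\varepsilon$ both sides are
proportional to $t$. Now apply \eqref{eq:icx} and sublinearity.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
If $a$ is bounded, every vanishing sequence satisfies \eqref{eq:schedule}.
Otherwise take $\varepsilon_n=1/k_n$, where $k_n$ is the largest $k\le n$ with
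$a(1/k)^2\le a(n^{-1/4})$. Then $k_n\to\infty$.

Let $(\varepsilon_n)$ satisfy \eqref{eq:schedule}. Averaging is a contraction
on $L^1$, so
\[
 \|\qn^{\,\varepsilon_n}-q\|_1
 \le\|\qn-q\|_1+2\int_0^{\varepsilon_n}|q|\longrightarrow0
\]
almost surely. Hence $\liminf_n\rho^{\varepsilon_n}(\Pn)\ge\rho(P)$. It remains
to bound the upper limit when $\rho(P)<\infty$. For bounded $a$ this follows
from \eqref{eq:floor-lip}, so assume that $a(0+)=\infty$.

We may also assume that $X\ge0$. For large $M$, the function $\max\{q,-M\}-q$
vanishes on $(0,S(-M))$ and has integral $\E(X+M)^-$. By \eqref{eq:icx},
\[
 \rho(\max\{X,-M\})\le\rho(P)+\E(X+M)^-/S(-M),
\]
and the last term tends to zero. By monotonicity and cash additivity of
$\rho^\varepsilon$, it is therefore enough to treat $\max\{X,-M\}+M$.

For $n\ge2$ put $t_n=n^{-1/4}$ and $z_n=q(t_n)$, so that $z_n\le n^{1/4}\E X$.
As $X\ge0$, we have $c(t)\bar q(t)\le\rho(q_{t,\bar q(t)})\le\rho(P)$.
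Consequently
\begin{equation}\label{eq:tail-mean}
 \E(X-z_n)^+\le t_n\bar q(t_n)\le\rho(P)/a(t_n).
\end{equation}
With $\widehat S_n$ the empirical survival function,
\begin{equation}\label{eq:two-terms}
 \|(\qn-q)^+\|_1=\int_0^\infty(\widehat S_n-S)^+\,dx
 \le z_n\|\widehat S_n-S\|_\infty+\frac1n\sum_{i=1}^n(X_i-z_n)^+ .
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the first term on the right is
almost surely $O(n^{-1/4}\sqrt{\log n})$. Since $a(\varepsilon_n)=O(n^{1/8})$,
its product with $a(\varepsilon_n)$ tends to zero.

For the second term, consider the finite sets
$J_j=\{n\ge2:2^j\le a(t_n)<2^{j+1}\}$. If $J_j$ is non-empty, let $n_j$ be its
least element; then $z_n\ge z_{n_j}$ on $J_j$. The maximal inequality for
sample means and \eqref{eq:tail-mean} give
\[
 \Pbb\Bigl(\sup_{n\ge1}\frac1n\sum_{i=1}^n(X_i-z_{n_j})^+>2^{-3j/4}\Bigr)
 \le\rho(P)\,2^{-j/4}.
\]
Almost surely, for all large $j$, the second term in \eqref{eq:two-terms} is
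therefore at most $2^{-3j/4}$ throughout $J_j$. On that set
$a(\varepsilon_n)=O(2^{j/2})$. Thus $a(\varepsilon_n)\|(\qn-q)^+\|_1\to0$ almost
surely, and \eqref{eq:floor-lip} finishes the proof.
\end{proof}

A family of estimators, one for each sample size, is \emph{replication
consistent} if repeating every observation the same number of times never
changes the estimate. This property has to be given up when \eqref{eq:strong}
fails.

\begin{corollary}\label{cor:replication}
Let $\rho$ be coherent with $\rho(P)<\infty$, and consider independent
observations. There is a replication-consistent family of law-invariant
coherent risk estimators that is strongly consistent for $\rho$ at $P$ and at
all bounded laws if and only if \eqref{eq:strong} holds.
\end{corollary}

\begin{proof}
By \cite[Proposition~6.1]{Kania}, the replication-consistent families of
law-invariant coherent risk estimators are exactly the plug-in rules of
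coherent risks $\rho'$. Such a rule converges to $\rho'$ at each bounded law,
by Theorem~\ref{thm:ergodic} and the opening of Section~\ref{sec:ergodic}. It is
thus consistent for $\rho$ at all bounded laws exactly when $\rho'=\rho$. Apply
Theorem~\ref{thm:iid}.
\end{proof}

\section{Two examples}\label{sec:examples}

Both functionals below are suprema of mixtures of expected shortfalls. They are
therefore coherent. By Fatou's lemma, applied to $\ES_t(Y)-\E Y\ge0$, they are
lower semicontinuous on $L^1$, so the displayed formulae give their canonical
extensions.

\subsection{Failure on a reflexive space}\label{subsec:lorentz}

Let $1<p<m<\infty$, and let $\nu$ be the probability measure on $(0,1)$ with
distribution function $t^{m/p}$. Define
\[
 \rho(Y)=\E Y+\Bigl(\int_0^1\bigl(\ES_t(Y)-\E Y\bigr)^m\,\nu(dt)\Bigr)^{1/m}.
\]
By duality, this is the supremum of
$(1-\int w\,d\nu)\E Y+\int\ES_t(Y)w(t)\,\nu(dt)$ over non-negative $w$ in the
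unit ball of $L^{m/(m-1)}(\nu)$. Every such $w$ has $\int w\,d\nu\le1$, so these
are mixtures of expected shortfalls.

The expression $\|Y\|=(\int\ES_t(|Y|)^m\,\nu(dt))^{1/m}$ is a standard norm on
the reflexive Lorentz space $L^{p,m}$. On that space $\rho$ is finite and
$|\rho(Y)-\rho(Y')|\le\rho(|Y-Y'|)\le2\|Y-Y'\|$. Dominated almost-sure
convergence in $L^{p,m}$ implies norm convergence, so $\rho$ is also order
continuous. Since $\ES_u(\ind_{(0,t)})=\min\{1,t/u\}$ and $p>1$, integration
gives $c(t)\asymp t^{1/p}$.

Take $q(t)=(t\log(e/t))^{-1/p}$. Then $\bar q\le pq/(p-1)$, and $X\in L^{p,m}$
because $m>p$. However, $\E X^p=\infty$. By Theorem~\ref{thm:profile},
\[
 \rho(P)<\infty,\qquad\limsup_{n\to\infty}\rho(\Pn)=\infty
 \quad\text{almost surely}
\]
for independent observations. As $t^{1/p}q(t)\to0$, we have
$nS(\ell n^{1/p})\to0$ for every $\ell>0$. By \eqref{eq:cb}, condition
\eqref{eq:weak} holds, so the same estimates converge in probability. The floor
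$\varepsilon_n=n^{-1/8}$ satisfies \eqref{eq:schedule} and restores almost-sure
convergence. For dependent data there is no such repair. By
Theorem~\ref{thm:ergodic}, no estimator of $\rho$ is consistent, even in
probability, for all causal Bernoulli shifts with marginals in $L^{p,m}$.

\subsection{A strong law that needs independence}\label{subsec:separation}

Define
\[
 \rho(Y)=\sup_{0<\gamma\le1/2}
 \Bigl\{\gamma\int_0^1q_Y(t)\,d\bigl(t^{1/2+\gamma}\bigr)+(1-\gamma)\E Y\Bigr\},
\]
and let $P$ be the Pareto law with $q(t)=t^{-1/2}$. At $P$ the expression in
braces equals $5/2-\gamma$, so $\rho(P)=5/2$. The profile satisfies
\[
 c(t)\le t+\sqrt t\,\sup_{\gamma>0}\gamma t^\gamma
 =t+\frac{\sqrt t}{e\log(1/t)} .
\]
Since $S(x)\le x^{-2}$ for $x>0$ and $\sum_nc(1/n)^2<\infty$, we have $L=0$.
The plug-in estimator is strongly consistent for independent observations.

Let $Q_s$ have quantile function $q(t/2)$ on $(0,s)$ and $q(t)$ on $[s,1)$. As
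$s\downarrow0$, we have $W_1(Q_s,P)\to0$, and for every $P$-integrable $\psi$,
\[
 \int\psi\,dQ_s=2\int_0^{s/2}\psi(q)+\int_s^1\psi(q)
 \longrightarrow\int\psi\,dP .
\]
On the other hand, for each $s>0$,
\[
 \rho(Q_s)\ge\lim_{\gamma\downarrow0}
 \bigl\{\sqrt2\,(1/2+\gamma)s^\gamma+2(1-\gamma)\bigr\}
 =2+\frac{\sqrt2}2>\frac52 .
\]
Thus $\rho$ is not Orlicz continuous at $P$. By Theorem~\ref{thm:ergodic}, there
is a causal Bernoulli shift with this Pareto marginal for which $\rho(\Pn)$ does
not converge to $\rho(P)$ even in probability.

\end{document}
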